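# On the Equivalence of Equal Matrix Grammars of Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An *equal matrix grammar of order two* writes two strings in parallel and outputs their concatenation, with nothing to show where they meet. We compare such grammars by the number of derivations of each string, which we assume to be finite. We show that (1) if two grammars of order two differ in this number on some string, then they differ on a string of length polynomial in their sizes, (2) the equivalence of unambiguous grammars of order two is decidable, and can be tested in randomized polynomial time, (3) given a bound on the size of an unknown unambiguous grammar of order two, a smallest such grammar for its language can be found, in exponential time, from all its positive examples up to a polynomial length. The languages need not be bounded. Orders greater than two are left open.

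## 1 Introduction

Takada [17] studied the learning of Siromoney's equal matrix languages [16] in the strongly bounded case. There the languages correspond to semilinear sets, so one can decide whether a conjecture is correct. Learning problems for such sets are still being studied [8].

For unbounded languages, such as $\{ww \mid w\in\{a,b\}^*\}$, it is not clear that a teacher can check a conjecture at all. Equivalence is undecidable already for grammars of order two [9]. Inclusion, which is the question put to the ideal teacher of [17], is undecidable even for unambiguous grammars of order two [7]. We consider the remaining question, the equivalence of unambiguous grammars.

The answer is known when the boundary between the components can be read from the string. If it is marked by a special symbol, a grammar is a multitape automaton. Bird [4] settled the deterministic two-tape case. Harju and Karhumäki [10] decided the equality of multiplicities for all multitape automata, and Worrell [19] gave a randomized polynomial-time test for each fixed number of tapes. If the components grow at the same rate, as in even equal matrix grammars [18], the boundary is determined by the length.

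In general, two grammars may divide the same string at distant places. For example, the strings of length divisible by six can be generated with the boundary after one half, or after one third. The language $\{wc^jw \mid w\in\{a,b\}^*,\ j\ge0\}$ can be generated with the boundary at either end of $c^j$. In each example the grammars are equivalent, while their two-tape automata are not. To our knowledge, no decision procedure was known when the boundary is hidden.

We show that

- two grammars of order two with finite multiplicities either give every string the same multiplicity or disagree on a string of polynomial length,
- for unambiguous grammars of order two, equivalence queries can be answered, with counterexamples, in randomized polynomial time.

Section 2 gives the definitions. In Section 3, we describe a grammar by matrices and quote two algebraic results. In Section 4, we change the alphabet so that neither component can grow indefinitely on its own. Section 5 contains the main argument. We insert matrix variables between the letters of a long distinguishing string and show that the resulting rational function must have a pole. A pole fixes a moment of the derivation in both components. Exchanging the parts before and after that moment removes the hidden boundary, and the theorem of Harju and Karhumäki then applies. Section 6 presents the equivalence test, and Section 7 applies the results to learning.

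## 2 Preliminaries

Let $\Sigma$ be a finite nonempty alphabet and $\lambda$ the null string. We write $|w|$ for the length of $w$.

**Definition** An *equal matrix grammar of order two* (abbreviated *2-EMG*) is a 4-tuple $G=(V,\Sigma,\Pi,S)$. Here $S$ is the initial symbol, $V$ is a finite set of disjoint pairs of symbols, called *nonterminals*, and $\Pi$ is a finite set of *matrix rules* of the forms

1. $[S\to w_1P_1w_2P_2]$,
2. $[P_1\to w_1Q_1,\ P_2\to w_2Q_2]$,
3. $[P_1\to w_1,\ P_2\to w_2]$,

with $w_1,w_2\in\Sigma^*$ and $(P_1,P_2),(Q_1,Q_2)\in V$. The two productions of a matrix rule are applied together.

We identify a derivation with its sequence of matrix rules. The *multiplicity* $m_G(w)$ is the number of derivations of $w$ from $S$, and $L(G)=\{w \mid m_G(w)>0\}$. The *size* $|G|$ is $2+|V|+|\Pi|$ plus the number of occurrences of terminal symbols in $\Pi$.

**Definition** A 2-EMG is *proper* if no nonterminal derives itself by a nonempty sequence of rules that write no terminal symbol. It is *unambiguous* if $m_G(w)\le1$ for all $w$.

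A proper grammar has finite multiplicities. Conversely, a grammar with finite multiplicities becomes proper when its useless nonterminals are deleted. In particular, we may take unambiguous grammars to be proper.

Throughout, $K$ is a field, and $K\langle\Sigma\rangle$ is the ring of polynomials in the noncommuting letters of $\Sigma$. A *tuple of size $d$* is a family $X=(X_a)_{a\in\Sigma}$ of $d\times d$ matrices over an extension field of $K$. For $w=a_1\cdots a_m$ we put $X_w=X_{a_1}\cdots X_{a_m}$. This extends linearly to $g(X)$ for $g\in K\langle\Sigma\rangle$. A tuple is *generic* if its entries are distinct variables. Generic tuples are *independent* if they have no variable in common. We write $\varepsilon_h$ for the $h$-th unit row vector.

**Definition** The *index* of a square matrix $C$ is the least $j\ge0$ such that $C^j$ and $C^{j+1}$ have the same rank.

The index is the multiplicity of $0$ as a root of the minimal polynomial. Hence the index of a block triangular matrix is at most the sum of the indices of its diagonal blocks.

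The *degree* of a rational function of $t$ is the degree of its numerator minus that of its denominator. Splitting $C$ into an invertible and a nilpotent part shows that every entry of $(I-tC)^{-1}$ has degree less than the index of $C$.

## 3 Algebraic Characterization

**Definition** A *$k$-tape automaton* with $n$ states over a commutative ring consists of a row vector $\alpha$, a column vector $\beta$, and $n\times n$ matrices $C_{i,a}$ for $1\le i\le k$ and $a\in\Sigma$. Let
$$C=\sum_{i,a}C_{i,a}\,(\lambda,\dots,a,\dots,\lambda),$$
with $a$ in the $i$-th place. This is a matrix over the monoid ring of $(\Sigma^*)^k$. The *value* of the automaton at $(u_1,\dots,u_k)$ is the coefficient of this $k$-tuple in $\sum_{r\ge0}\alpha C^r\beta$.

**Definition** A *system* of dimension $n$ is a two-tape automaton $(\alpha,A,B,\beta)$ with $n$ states over $K$, where $A_a=C_{1,a}$ and $B_a=C_{2,a}$. If $T(u,v)$ is its value at $(u,v)$, then its *series* is the function
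$$f(w)=\sum_{uv=w}T(u,v).$$

We extend $f$ linearly to $K\langle\Sigma\rangle$. Sums and differences of series are given by direct sums of systems.

**Lemma 3.1** *From a proper 2-EMG $G$ one can construct, in polynomial time, a system over the rationals of dimension at most $|G|$ whose series is $m_G$.*

*Proof.* Take as states $S$, the nonterminals, and one final state. Replace each matrix rule by a path, through new states, that reads $w_1$ on the first tape and then $w_2$ on the second. A rule with $w_1=w_2=\lambda$ becomes an empty edge. Derivations correspond bijectively to paths from $S$ to the final state.

Since $G$ is proper, the matrix $E$ of empty edges is nilpotent. We remove these edges by multiplying $\alpha$ and all $A_a,B_a$ on the right by $(I-E)^{-1}$. $\square$

We evaluate the two tapes in separate tensor factors, as in [13]. For tuples $X,Y$, let
$$M(X,Y)=\sum_a A_a\otimes X_a\otimes I+\sum_a B_a\otimes I\otimes Y_a .$$
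For a tuple $X$ of size $d$, let $f_r(X)=\sum_{|w|=r}f(w)X_w$. Expanding the $r$-th power of $M(X,X)$ gives
$$f_r(X)_{pq}=\sum_{h=1}^d(\alpha\otimes\varepsilon_p\otimes\varepsilon_h)\,M(X,X)^r\,(\beta\otimes\varepsilon_h^T\otimes\varepsilon_q^T).\tag{1}$$

**Lemma 3.2** *Let $f$ be the series of a system of dimension $n$. If $f_r(X)\ne0$ for some $r$ and some tuple $X$ of size $d$, then $f(w)\ne0$ for some $w$ with $|w|<nd^2$.*

*Proof.* By the Cayley–Hamilton theorem, every power of $M(X,X)$ is a linear combination of the powers with exponent less than $nd^2$. By (1), we may therefore take $r<nd^2$. $\square$

The next theorem is due to Harju and Karhumäki [10].

**Theorem 3.3 (Harju and Karhumäki)** *If a $k$-tape automaton with $n$ states over a field has a nonzero value, then it has one at a $k$-tuple of total length less than $n$.*

We recall why this holds over every field. The monoid ring of $(\Sigma^*)^k$ embeds in a division ring [14]. Over that ring, every row $\alpha C^r$ is a left linear combination of $\alpha,\alpha C,\dots,\alpha C^{n-1}$. So if $\alpha C^r\beta=0$ for $r<n$, the same holds for all $r$.

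The matrices of a generic tuple generate a domain whose central quotient is a division ring [1]. Gaussian elimination over that ring gives the following well-known consequence (see also [6, 11]).

**Theorem 3.4 (Amitsur)** *Let $X$ be a generic tuple of size $d$ over a field $K'$. If every block of a block matrix has the form $g(X)$ with $g\in K'\langle\Sigma\rangle$, then its rank is a multiple of $d$.*

## 4 Reduction to Coupled Systems

In this section, we remove the ability of either head to move indefinitely while the other stands still.

**Definition** A system $(\alpha,A,B,\beta)$ is *coupled* if $A_w=B_w=0$ for all sufficiently long strings $w$.

The new letters will stand for polynomials that a single head evaluates to zero. They form the usual Schreier basis of a right ideal [3].

**Lemma 4.1** *Let $f\ne0$ be the series of a system of dimension $n$, and let $b=2n^2+1$. There is a coupled system of dimension at most $nb^3$, over another alphabet, whose series $f'$ has the following properties:*

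1. *$f'\ne0$,*
2. *if $f'(z)\ne0$, then $f(w)\ne0$ for some $w$ with $|w|<b(|z|+1)$.*

*Proof.* Let $\mathcal I$ be the ideal of all $g\in K\langle\Sigma\rangle$ with zero constant term and $g(A)=g(B)=0$. Its codimension is at most $b$. Order strings by length and then lexicographically. Let $W$ be the set of strings that are not the greatest string of any nonzero element of $\mathcal I$. Then $W$ is a basis modulo $\mathcal I$, contains $\lambda$, and is closed under prefixes. Thus $|W|\le b$, and its strings have length less than $b$.

The new alphabet is
$$\Gamma=\{pa \mid p\in W,\ a\in\Sigma,\ pa\notin W\}.$$
For $\gamma\in\Gamma$, let $g_\gamma\in\mathcal I$ be $\gamma$ minus a linear combination of smaller strings of $W$. Every string occurring in $g_\gamma$ has the form $pa$ with $p\in W$. For $z=\gamma_1\cdots\gamma_r\in\Gamma^*$, put $g_z=g_{\gamma_1}\cdots g_{\gamma_r}$.

Every string $w$ is a linear combination of polynomials $g_zp$ with $p\in W$. Indeed, if $w\notin W$, then $w=\gamma w'$ with $\gamma\in\Gamma$. So $w$ is $g_\gamma w'$ plus a combination of smaller strings, and induction applies to these strings and to $w'$. Hence we can fix $p\in W$ such that
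$$f'(z)=f(g_zp)$$
is not identically zero. Property 2 holds because $g_zp$ has degree less than $b(|z|+1)$.

We now construct a system for $f'$. Define matrices with rows and columns indexed by $W$ as follows. The matrix $J_a$ has a $1$ in position $(q,qa)$ whenever $qa\in W$. The matrix $E_{a\gamma}$ has in position $(q,\lambda)$ the coefficient of $qa$ in $g_\gamma$. All other entries are zero.

Put $Y_a=J_a+\sum_\gamma\gamma E_{a\gamma}$, a matrix over $K\langle\Gamma\rangle$. The coefficient of $z$ in $(Y_w)_{\lambda p}$ is the coefficient of $w$ in $g_zp$. Therefore
$$\sum_z f'(z)\,z=\sum_{q\in W}\ \sum_{u,v}T(u,v)\,(Y_u)_{\lambda q}\,(Y_v)_{qp}.\tag{2}$$

The matrix $M(J,J)$ is nilpotent, since each of its terms lengthens one of the two indices in $W$. Let
$$R=(I-M(J,J))^{-1},\qquad
\hat A_\gamma=\sum_aA_a\otimes E_{a\gamma}\otimes I,\qquad
\hat B_\gamma=\sum_aB_a\otimes I\otimes E_{a\gamma}.$$
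The term of (2) belonging to $q$ is the series of the system with initial vector $(\alpha\otimes\varepsilon_\lambda\otimes\varepsilon_q)R$, matrices $\hat A_\gamma R$ and $\hat B_\gamma R$, and final vector $\beta\otimes\varepsilon_q^T\otimes\varepsilon_p^T$. The direct sum over $q$ has dimension at most $nb^3$.

It remains to show that these systems are coupled. Write $R=R_1+R_2$, where $R_1=\sum_uA_u\otimes J_u\otimes I$. Every term of $R_2$ strictly lengthens the index in the third tensor factor. By the definitions of $J_a$ and $E_{a\gamma}$,
$$\hat A_\gamma R_1\hat A_\delta=\sum_aA_a\,g_\delta(A)\otimes E_{a\gamma}\otimes I=0 .$$
Thus $(\hat A_\gamma R)(\hat A_\delta R)=\hat A_\gamma R_2\hat A_\delta R$ strictly lengthens the third index. So every product of $2b$ matrices $\hat A_\gamma R$ is zero. The argument for the matrices $\hat B_\gamma R$ is symmetric. $\square$

## 5 Short Distinguishing Strings

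Fix a coupled system of dimension $n$, with series $f$, and put
$$s=4n(n+1),\qquad e=s(s+1),\qquad N=ne^2 .$$
The following bound does not depend on the number of blocks.

**Lemma 5.1** *Let $X$ and $Y$ be tuples of block upper triangular matrices. Suppose that the diagonal blocks of $X$ and $Y$, taken together, are independent generic tuples of size $e$. Then $M(X,Y)$ has index at most $n$.*

The proof is given in the Appendix.

A string $w=a_1\cdots a_m$ has *gaps* $0,\dots,m$, where gap $i$ follows the first $i$ letters. We place a tuple in each gap.

**Definition** Let $Z=(Z_0,\dots,Z_m)$, where each $Z_i$ is a tuple of size $e$ that is either zero or generic, and the generic ones are independent. We call $Z_i$ the *block* at gap $i$, and define the power series
$$F(w,Z)=\sum_{u_0,\dots,u_m\in\Sigma^*}f(u_0a_1u_1\cdots a_mu_m)\prod_{i=0}^m\big((Z_i)_{u_i}\big)_{11}.$$

Its constant term is $f(w)$. We express it by bidiagonal matrices, a standard device for noncommutative functions [12].

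Let $E$ be the $e\times e$ matrix with a single $1$ in position $(1,1)$. Define a tuple $X=X(w,Z)$ of size $(m+1)e$ as follows. The diagonal blocks of $X_a$ are $(Z_0)_a,\dots,(Z_m)_a$. Its block in position $(i-1,i)$ is $E$ if $a=a_i$. All other blocks are zero.

Consider the entry of $f_r(X)$ in the first row of block $0$ and the first column of block $m$. It is zero for $r<m$. For $r\ge m$, it is the homogeneous part of $F(w,Z)$ of degree $r-m$.

Call a pair $(i,j)$ of gaps with $i\le j$ a *cell*. It records the positions of the two heads. Put
$$R_{(i,j)}=(I-M(Z_i,Z_j))^{-1},\qquad D_{ij}=\det(I-M(Z_i,Z_j)).$$
A *path with cut $c$* is a sequence of cells $\kappa_0=(0,c),\kappa_1,\dots,\kappa_m=(c,m)$ in which each step increases one coordinate by one. The matrix of a step is $A_a\otimes E\otimes I$ if the first head crosses the letter $a$, and $B_a\otimes I\otimes E$ if the second does. Let $C_1,\dots,C_m$ be the matrices of the steps. Summing (1) over $r$, and writing its summation index as the $h$-th coordinate of block $c$, we obtain
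$$F(w,Z)=\sum_{c=0}^m\ \sum_{h=1}^e\ \sum_{\text{paths with cut }c}
(\alpha\otimes\varepsilon_1\otimes\varepsilon_h)\,R_{\kappa_0}C_1R_{\kappa_1}\cdots C_mR_{\kappa_m}\,(\beta\otimes\varepsilon_h^T\otimes\varepsilon_1^T).\tag{3}$$
Thus $F(w,Z)$ is a rational function, and every irreducible factor of its denominator divides some $D_{ij}$.

A rational function of one variable that vanishes at infinity, but not at zero, must have a pole. Our use of this fact was suggested by the recursion of Britto, Cachazo, Feng and Witten [5].

**Lemma 5.2** *Suppose that $f(w)\ne0$, that $|w|\ge2n+N$, and that all blocks of $Z$ are generic. Then $F(w,Z)$ is not a polynomial.*

*Proof.* Let $m=|w|$, and let $X^{[i,j]}$ be the restriction of $X(w,Z)$ to the blocks $i,\dots,j$. Put
$$M_c=M(X^{[0,c]},X^{[c,m]})\qquad(0\le c\le m).$$
Since $X(w,Z)$ is block upper triangular, (1) shows that $t^mF(w,tZ)$ is a $K$-linear combination of entries of the matrices $(I-tM_c)^{-1}$.

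The matrix $M_c$ is block triangular. Its diagonal blocks are
$$M(X^{[0,c-1]},X^{[c,m]}),\qquad M(Z_c,Z_c),\qquad M(Z_c,X^{[c+1,m]}),$$
where the first is absent if $c=0$ and the last is absent if $c=m$. The first and last have index at most $n$ by Lemma 5.1. The middle one has $N$ rows. Hence $M_c$ has index at most $2n+N\le m$.

It follows that $F(w,tZ)$ has negative degree in $t$. If it were a polynomial, it would be zero. But its value at $t=0$ is $f(w)\ne0$. $\square$

**Lemma 5.3** *Suppose that $F(w,Z)$ is not a polynomial, where all blocks of $Z$ are generic. Then $f_r(X)\ne0$ for some $r$ and some tuple $X$ of size at most $288e^2N^3$.*

*Proof.* Let $\pi$ be an irreducible factor of the reduced denominator of $F(w,Z)$. Choose $i\le j$ such that $\pi$ divides $D_{ij}$, and put $\xi=Z_i$ and $\eta=Z_j$.

Since the system is coupled, $M(X,Y)$ is nilpotent when $X=0$ or $Y=0$. In either case $\det(I-M(X,Y))=1$. If $i<j$, it follows that $\pi$ contains variables of both $\xi$ and $\eta$. Otherwise, setting the missing tuple to zero would show that $\pi$ divides $1$.

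Let $O$ be the ring of rational functions in the variables of $\xi,\eta$ whose reduced denominators are not divisible by $\pi$.

*Step 1. All other blocks can be set to zero.* Call a triple $(x,y,z)$ of strings *admissible* if either $i<j$ and $y\ne\lambda$, or $i=j$ and $y=\lambda$. For such a triple, let
$$H(x,y,z)=F(xyz,Z'),$$
where $Z'$ has $\xi$ at gap $|x|$, $\eta$ at gap $|xy|$, and zero elsewhere.

Expand $F(w,Z)$ in the variables of the blocks other than $Z_i,Z_j$. Fixing the strings $u_l$ with $l\ne i,j$ in the definition of $F$ shows that every coefficient is a finite $K$-linear combination of values of $H$.

Write $F(w,Z)=P/(\pi Q)$, where $P,Q$ are polynomials and $\pi$ does not divide $P$. Suppose that all values of $H$ belong to $O$. Comparing coefficients in $P=\pi QF(w,Z)$, we find that every coefficient of $P$ lies in $\pi O$. Then $\pi$ divides $P$, a contradiction. Hence $H(x,y,z)\notin O$ for some admissible triple.

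*Step 2. Only the paths through one cell matter.* For any admissible triple, call $(|x|,|xy|)$ the *special cell*. Let $H^*(x,y,z)$ be the part of the sum (3) for $H(x,y,z)$ that comes from paths through this cell.

A cell containing a zero block has determinant $1$. The only other nonspecial cells are $(|x|,|x|)$ and $(|xy|,|xy|)$, when $i<j$. Their determinants contain only $\xi$ or only $\eta$, so they are not divisible by $\pi$. Thus $R_\kappa$ has entries in $O$ for every nonspecial cell $\kappa$, and $H-H^*$ has values in $O$.

Let $\pi^\nu$ be the exact power of $\pi$ dividing $D_{ij}$. A path visits a cell at most once, so $\pi^\nu H^*$ has values in $O$. Putting $\Lambda=O/\pi^\nu O$, we have
$$H(x,y,z)\notin O\quad\Longleftrightarrow\quad \pi^\nu H^*(x,y,z)\ne0\ \text{ in }\Lambda.\tag{4}$$

*Step 3. These paths define a three-tape automaton.* A path through the special cell has a cut $c$ with $|x|\le c\le|xy|$. The cut divides $y$ as $y'y''$. Before the special cell, the first head reads $x$ and the second reads $y''$. After it, the first reads $y'$ and the second reads $z$.

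Multiply the factor $R_\kappa$ of the special cell by $\pi^\nu$, and split each product in (3) just after that factor. The two halves of a path can be chosen independently. Summing the first halves gives a row vector with coordinates $\Phi_{h,l}$, and summing the second halves gives a column vector with coordinates $\Psi_{h,l}$. Therefore
$$\pi^\nu H^*(x,y,z)=\sum_{h=1}^e\ \sum_{l=1}^N\ \sum_{y'y''=y}\Psi_{h,l}(y',z)\,\Phi_{h,l}(x,y'').\tag{5}$$

The functions $\Phi_{h,l}$ and $\Psi_{h,l}$ also depend on which of $x,y',y'',z$ are empty, since this determines the block at the cut. There are at most $16$ cases. We treat each admissible case separately, and set the functions to zero on arguments that disagree with the case.

In a fixed case, the block under a head depends only on whether the head is at the first gap, an interior gap, or the last gap of its string. An automaton can keep this status for both heads, together with one of $N$ coordinates. On reading a letter, it guesses whether the new gap is the last, and multiplies by the step matrix and by the matrix of the new cell. A head at its last gap cannot move, a head with an empty string starts there, and both heads must finish there. Thus each $\Phi_{h,l}$ and each $\Psi_{h,l}$ is computed by a two-tape automaton over $O$ with at most $9N$ states.

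Now run the automaton for $\Psi_{h,l}$ first, on the tapes $y$ and $z$. Then run the automaton for $\Phi_{h,l}$ on the tapes $x$ and $y$. The tape $y$ is read from left to right, first $y'$ and then $y''$. So this concatenation of automata, which has at most $18N$ states, computes the innermost sum in (5) for the given case. Summing over $h$, $l$ and the cases, we obtain a three-tape automaton over $O$ with at most $288eN^2$ states. Its value is $\pi^\nu H^*$ on admissible triples, and zero on the others.

*Step 4. A short triple suffices.* Choose a variable $\tau$ occurring in $\pi$. Let $K'$ be the field of rational functions in the other variables of $\xi,\eta$. By Gauss's lemma, $\Lambda=K'[\tau]/(\pi^\nu)$. Its dimension over $K'$ is at most the degree of $D_{ij}$, and hence at most $N$.

Reduce the automaton modulo $\pi^\nu$. By Step 1 and (4), it has a nonzero value in $\Lambda$. Choose a $K'$-linear functional on $\Lambda$ that does not vanish at this value. Replace each weight by its matrix of multiplication on $\Lambda$, start from $1\in\Lambda$, and apply the functional at the end. This gives a nonzero automaton over the field $K'$ with at most $288eN^3$ states.

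By Theorem 3.3 and (4), there is an admissible triple with $|xyz|<288eN^3$ and $H(x,y,z)\notin O$. In particular, $F(xyz,Z')\ne0$. Each homogeneous part of this series is an entry of some $f_r(X(xyz,Z'))$, and this tuple has size at most $288e^2N^3$. $\square$

With $e$ and $N$ regarded as functions of $n$, define the polynomials
$$p_0(n)=n\,(288e^2N^3)^2,\qquad p(n)=(2n^2+1)\,p_0\big(n(2n^2+1)^3\big).$$
We can now prove the main theorem.

**Theorem 5.4** *Let $f$ be the series of any system of dimension $n$, over any field and any finite alphabet. If $f\ne0$, then $f(w)\ne0$ for some string $w$ with $|w|<p(n)$.*

*Proof.* Suppose first that the system is coupled, and take $w$ with $f(w)\ne0$. If $|w|<2n+N$, then $|w|<p_0(n)$. Otherwise Lemmas 5.2, 5.3 and 3.2 give a string of length less than $p_0(n)$ at which $f$ is nonzero. The general case follows from Lemma 4.1. $\square$

**Corollary 5.5** *Let $G_1,G_2$ be proper 2-EMGs. If $m_{G_1}(w)=m_{G_2}(w)$ for all $w$ with $|w|<p(|G_1|+|G_2|)$, then $m_{G_1}=m_{G_2}$.*

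*Proof.* Apply Theorem 5.4 to the difference of the systems given by Lemma 3.1. $\square$

*Remark* The same proof allows weights on the matrix rules. For example, two proper probabilistic 2-EMGs assign equal probabilities to all strings if they do so up to this length.

## 6 A Simple Testing Method

Corollary 5.5 already gives a decision procedure, since only finitely many strings have to be compared. The procedure *EQ* in Figure 1 compares all strings of one length at once.

For each $r$, take commuting variables $z_{j,a}$ with $1\le j\le r$ and $a\in\Sigma$, and define
$$\theta_r(z)=\sum_{a_1,\dots,a_r\in\Sigma}f(a_1\cdots a_r)\,z_{1,a_1}\cdots z_{r,a_r}.$$
This polynomial is zero exactly when $f$ vanishes on all strings of length $r$.

---

**Procedure EQ**

**Input:** Proper 2-EMGs $G_1,G_2$.

**Output:** *yes*, or a string $w$ with $m_{G_1}(w)\ne m_{G_2}(w)$.

1. Construct a system of dimension $n$ for $f=m_{G_1}-m_{G_2}$.
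2. **For each** $r$ with $0\le r<p(n)$ **do**
   - choose the $z_{j,a}$ independently and uniformly from $\{1,\dots,2r+2\}$;
   - **if** $\theta_r(z)\ne0$ **then**
     - **for** $j=1,\dots,r$, replace $(z_{j,a})_{a\in\Sigma}$ by the unit vector of a letter $a_j$, chosen so that $\theta_r(z)$ stays nonzero;
     - output $a_1\cdots a_r$ and halt.
3. Output *yes*.

Figure 1: The procedure EQ

---

**Theorem 6.1** *On proper 2-EMGs $G_1,G_2$, the procedure EQ runs in polynomial time. If $m_{G_1}=m_{G_2}$, it outputs yes. Otherwise, with probability at least $1/2$, it outputs a string on which the multiplicities differ.*

*Proof.* Let $X_a$ be the matrix of size $r+1$ with $z_{j,a}$ in position $(j-1,j)$ and zeros elsewhere. Then $\theta_r(z)$ is the $(0,r)$ entry of $f_r(X)$. By (1), it is obtained from the $r$-th power of a rational matrix of size $n(r+1)^2$. This takes polynomial time.

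The polynomial $\theta_r$ is linear in each group $(z_{j,a})_{a\in\Sigma}$, so a suitable letter $a_j$ always exists. After the last replacement its value is $f(a_1\cdots a_r)$. Hence any string output is correct.

If $f\ne0$, Theorem 5.4 gives $r<p(n)$ with $\theta_r\ne0$. By the Schwartz–Zippel lemma [15], this polynomial vanishes at the chosen point with probability at most $r/(2r+2)<1/2$. $\square$

The multiplicity function of an unambiguous grammar is the characteristic function of its language. Therefore we have the following.

**Corollary 6.2** *Given two unambiguous 2-EMGs, it is decidable whether they generate the same language. This can also be tested in randomized polynomial time with one-sided error.*

Here unambiguity is assumed of the inputs; the procedure does not test it.

## 7 An Application to Learning

An *equivalence query* [2] asks whether a conjecture is correct, and a negative answer comes with a counterexample. By Theorem 6.1, a teacher who holds an unambiguous 2-EMG can answer such queries about unambiguous 2-EMGs in randomized polynomial time. Repetition makes the probability of a wrong *yes* exponentially small. The learner need not place the boundary where the teacher does.

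Corollary 5.5 also tells a learner when it has seen enough examples.

**Definition** The *$n$-complete sample* of a language $L$ is the set $\{w\in L \mid |w|<p(2n)\}$.

**Theorem 7.1** *Fix $\Sigma$, and let $L\subseteq\Sigma^*$ be generated by an unambiguous 2-EMG of size at most $n$. There is a learner which, given only $n$ and the $n$-complete sample of $L$, outputs a smallest unambiguous 2-EMG for $L$ and halts in time $2^{n^{O(1)}}$.*

*Proof.* The learner enumerates the proper 2-EMGs of size at most $n$, in order of size. It outputs the first $G$ that gives multiplicity $1$ to the strings in the sample and multiplicity $0$ to all other strings of length less than $p(2n)$.

A smallest unambiguous grammar for $L$ passes this test. By Corollary 5.5, any grammar that passes has the same multiplicities as that grammar on all strings. It is therefore unambiguous and generates $L$. The numbers of grammars and strings to be examined are both $2^{n^{O(1)}}$. $\square$

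*Remark* The sample can be collected by membership queries. If ambiguous grammars are allowed, no learner that always halts can identify the language from a size bound and membership queries.

Indeed, given $G_1$ and $G_2$, run such a learner on $L(G_1)$ with a common size bound. The two languages are equal if and only if they agree on the finitely many strings queried. This would decide the equivalence of arbitrary 2-EMGs, contrary to [9].

## 8 Concluding Remarks

For proper equal matrix grammars of order two, multiplicities are determined by the strings of polynomial length, even though the boundary between the components is hidden. For unambiguous grammars, this gives an efficient equivalence test and, under a size bound, a learner that halts. We do not claim that the learner is efficient. The bound $p(n)=O(n^{499})$ is very crude, and we have not tried to improve it.

Our proof does not extend as it stands to order three or more, for two reasons. First, a pole may fix the positions of only some of the heads, and then the two halves of a path cannot be exchanged as in Lemma 5.3. Second, two heads may stay in one block while a third crosses many letters, a situation that Lemma 5.1 does not cover. Whether the equivalence of unambiguous equal matrix grammars is decidable for every order remains open.

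## Appendix: Proof of Lemma 5.1

The argument adapts to two tensor factors the stabilization of generic ranks studied in [6, 11].

Fix $j$ with $1\le j\le n+1$. Let $r_j(d,d')$ be the rank of $M(X,Y)^j$ for independent generic tuples of sizes $d$ and $d'$. This bounds the rank for all tuples of these sizes, since a minor that vanishes generically vanishes identically. We first show that there is an integer $\rho_j$ such that
$$r_j(d,d')\le\rho_j\,dd'\quad\text{for all }d,d',\qquad\text{and}\qquad r_j(e,e)=\rho_j\,e^2.\tag{6}$$

Treating the entries of $Y$ as scalars, Theorem 3.4 shows that $d$ divides $r_j(d,d')$. By symmetry, so does $d'$. Since $d$ and $d+1$ are coprime,
$$\rho_j(d)=\frac{r_j(d,d+1)}{d(d+1)}$$
is an integer.

Take independent generic tuples of sizes $d+1$ and $d+2$, and let $M$ be the corresponding matrix. Deleting the last row and column of both tuples gives a principal submatrix $M'$ of $M$, with $2n(d+1)$ fewer rows and columns. Pad $M'$ with zeros. Then $M-M'$ has rank at most $4n(d+1)$, and so $M^j-M'^j$ has rank at most $4jn(d+1)$. Hence
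$$\rho_j(d+1)\le\frac{d\,\rho_j(d)+4jn}{d+2}.$$
For $d\ge s$, the right-hand side is less than $\rho_j(d)+1$. The integers $\rho_j(d)$ are therefore nonincreasing for $d\ge s$. Put $\rho_j=\rho_j(s)$.

For any $d,d'$ and any $D\ge s$, take block diagonal tuples of sizes $D$ and $D+1$, made of copies of generic tuples of sizes $d$ and $d'$ and padded with zeros. This gives
$$\lfloor D/d\rfloor\,\lfloor D/d'\rfloor\,r_j(d,d')\le r_j(D,D+1)\le\rho_j\,D(D+1).$$
Letting $D$ tend to infinity proves the inequality in (6). Taking $s+1$ copies of a tuple of size $s$, and $s$ copies of a tuple of size $s+1$, gives
$$r_j(e,e)\ge s(s+1)\,r_j(s,s+1)=\rho_j\,e^2 .$$
This proves (6).

Now let $X,Y$ be as in the lemma, with sizes $d,d'$. The matrix $M(X,Y)^j$ is block triangular. It has $dd'/e^2$ diagonal blocks, each of rank $\rho_je^2$. So its rank is at least $\rho_jdd'$, and by (6) it is exactly $\rho_jdd'$.

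With $\rho_0=n$, this holds for $0\le j\le n+1$. The $n+2$ integers $\rho_0\ge\rho_1\ge\dots\ge\rho_{n+1}$ lie between $0$ and $n$, so $\rho_j=\rho_{j+1}$ for some $j\le n$. Thus $M(X,Y)$ has index at most $n$. $\square$
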